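\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,dsfont}
\usepackage[authoryear]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{thrm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\BT}{\mathbb{T}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ind}{\mathds{1}}
\newcommand{\oC}{\overline{C}}
\newcommand{\oV}{\overline{V}}
\newcommand{\od}{\overline{d}}
\newcommand{\ud}{\underline{d}}
\newcommand{\sC}{\mathscr{C}}
\newcommand{\sP}{\mathscr{P}}
\newcommand{\heading}[1]{\par\medskip\noindent\textsc{#1}\par\nopagebreak\smallskip\noindent\ignorespaces}

\title{Short Proofs of Concentration and Bailout Theorems for Diversified Financial Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dasaratha, Venkatesh and Vohra derive a bailout rule for equity networks drawn from a stochastic block model. It rests on a concentration theorem for firm values, which they prove with random matrix estimates. We prove that theorem in under a page, using a scalar tail bound and the non-negativity of one matrix inverse. The proof needs bounded endowments, blocks of linear size, and expected in-degrees that grow faster than $\log n$, a weaker density requirement than theirs. We also give short proofs of their other three theorems: convergence of stable extremal equilibria, the spillover formula at interior cutoffs, and the form of an interior optimal bailout when endowments are linear and the budget cannot save every firm.
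\end{abstract}

\section{Introduction}
A firm that fails passes part of its loss to the firms that own it, and some of those may fail in turn. Cash given to a firm travels along the same links. Where, then, should a regulator spend a limited budget? \citet*{DVV}, henceforth DVV, answer this question for the cross-holdings model of \citet*{EGJ} on a large stochastic block model (SBM). In each block the regulator should top up an interval of firms, whose length is governed by the Katz--Bonacich centrality of the block.

Their analysis runs through four theorems. The foundation is Theorem~\ref{thm:conc}: for a prescribed set of failures, the value of every firm in the random network is close to its value in an averaged network. Theorem~\ref{thm:cutoffs} passes to a continuum of firms, Theorem~\ref{thm:spill} computes spillovers there, and Theorem~\ref{thm:bailout} is the bailout rule. The proof of Theorem~\ref{thm:conc}, which builds on \citet*{AVV}, is the longest. It estimates conditional moments of the columns of the random cross-holdings matrix, applies the matrix Bernstein inequality to bound a spectral norm, and returns to the maximum norm by splitting a Neumann series. The December 2026 version of DVV describes the same spectral route.

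We show that no estimate of a random matrix norm is needed. We then prove the other three theorems, keeping DVV's theorem numbers and using none of their results. There are three ideas.
\begin{enumerate}
\item The values in the averaged network solve the equations of the \emph{random} network exactly, once endowments are slightly perturbed. By linearity we may take net endowments to be at least one, and the perturbation is then small in relative terms. Values are non-negative linear combinations of net endowments, so their relative error is equally small. For bounded endowments and blocks of linear size, this proves Theorem~\ref{thm:conc} whenever expected in-degrees grow faster than $\log n$. DVV state it for fixed link probabilities, and their appendix allows probabilities of order $n^{-a}$ with $a<1/2$.
\item In the continuum, an extremal equilibrium is an extremal fixed point of a monotone map with one coordinate per block. The spillover matrix is the Jacobian of this map, so at interior cutoffs Theorem~\ref{thm:spill} is the chain rule. Under stability, Theorem~\ref{thm:cutoffs} follows by trapping the random set of failures between two deterministic sets.
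\item With linear endowments and a stable interior equilibrium, the mass of firms rescued by an interior infusion is an exactly linear function on a convex set. Completing a square finds its unique maximizer. This yields both the shape of the bailout and the formulas of Theorem~\ref{thm:bailout}, in place of DVV's exchange arguments and marginal cascade calculation.
\end{enumerate}
The first and third arguments can be read independently of each other. Two points in DVV need a precise reading, and we give it where they arise. One is the definition of the spillover matrix. The other is that Theorem~\ref{thm:bailout} must exclude budgets that rescue every firm, for which its conclusion can be false.

The tools are old. Comparison through a non-negative inverse is basic to the theory of M-matrices \citep{BP}. The nearest precedent that we know for the first step is \citet{AKOR}, who combine scalar Bernstein bounds with a maximum-norm resolvent bound to obtain entrywise convergence of PageRank on undirected Chung--Lu graphs. \citet{D20} obtains entrywise concentration of Katz--Bonacich centrality in SBMs with fixed positive link probabilities. In a different model of sampled financial networks, \citet[Proposition~7]{EK} uses a positive solution of the limiting linear system to certify uniqueness of clearing in the sample, a device related to ours. The description of a cascade by a stable least fixed point in finitely many variables is due, in sparse default models, to \citet*{ACM} and \citet{DMPR}. The model, the idea of putative equilibria, and the statements of the four theorems belong to DVV, as does the use of stability to find a slightly larger failure set that contains its own cascade.

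Section~\ref{sec:sbm} treats concentration, Section~\ref{sec:graphon} the continuum limit, and Section~\ref{sec:cash} bailouts. Proofs not given in the text are in the appendix.

\section{The Stochastic Block Model}\label{sec:sbm}
There are $n$ firms. Firm $i$ has endowment $e_i$ and owns a fraction $C_{ij}$ of firm $j$. A firm whose value is below $v^*$ fails and loses $\beta>0$. An equilibrium is a vector $V$ with
\[
V=e+CV-\beta\ind_{\{V<v^*\}}.
\]
Inequalities between vectors or matrices are entrywise, and $\one$ is the vector of ones.

\heading{The random network and its average}
Fix $\sigma>0$ and $c\in(0,1)$. The firms are divided into $m$ blocks, each with at least $\sigma n$ members. The links $A_{ij}$ are independent Bernoulli variables, with mean $p_{ij}=g_{k\ell}$ when $i$ is in block $k$ and $j$ is in block $\ell$. Put $d_j=\sum_iA_{ij}$ and $\od_j=\sum_ip_{ij}$, and assume $\od_j>0$. The random cross-holdings and those of the averaged network, DVV's \emph{block-regular clique}, are
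\[
C_{ij}=\frac{cA_{ij}}{d_j},\qquad \oC_{ij}=\frac{cp_{ij}}{\od_j},
\]
with $C_{ij}=0$ if $d_j=0$. In this section the $g_{k\ell}$ may depend on $n$, provided that $\ud=\min_j\od_j$ satisfies
\begin{equation}\label{eq:degree}
\ud/\log n\to\infty .
\end{equation}
This is automatic when the $g_{k\ell}$ are fixed, since $\ud$ is then of order $n$.

We use two elementary facts:
\begin{equation}\label{eq:facts}
(I-C)^{-1}=I+C+C^2+\cdots\ \ge 0,\qquad\qquad \oC_{ij}\le\frac{c}{\sigma n}.
\end{equation}
The first holds, for $\oC$ as well, because column sums are at most $c<1$. The second holds because the sum defining $\od_j$ has at least $\sigma n$ terms equal to $p_{ij}$.

\heading{Concentration of putative values}
Declare firm $i$ solvent if $\kappa_i=1$ and failed if $\kappa_i=0$, whether or not its value warrants this. The resulting \emph{putative} values in the two networks are
\[
V(\kappa)=(I-C)^{-1}b,\qquad \oV(\kappa)=(I-\oC)^{-1}b,\qquad\text{where } b=e-\beta(\one-\kappa).
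\]

\begin{thrm}\label{thm:conc}
Assume \eqref{eq:degree}. Let $e(n)$ be deterministic endowment vectors with uniformly bounded entries, and let $\kappa(n)\in\{0,1\}^n$ be deterministic. Then $\|V(\kappa(n))-\oV(\kappa(n))\|_\infty\to0$ almost surely.
\end{thrm}

The rows of $C$ may sum to more than one, so $C$ need not be a contraction in the maximum norm. The proof avoids this obstacle by using order. If $b\ge\one$ and $\epsilon=\|(C-\oC)\oV\|_\infty$, then \eqref{eq:facts} gives $(1-\epsilon)V\le\oV\le(1+\epsilon)V$. The random matrix therefore has to be tested only on the deterministic vector $\oV$.

\section{The Graphon Model}\label{sec:graphon}
From now on the $g_{k\ell}$ are fixed. This section reduces the continuum model to $m$ dimensions and relates it to the SBM.

\heading{A continuum of firms}
Firms are points of $(0,1]$, and $\lambda$ is Lebesgue measure. Block $k$ is an interval $\BT_k=(t_{k-1},t_k]$ of length $s_k>0$. On it the endowment is $e_x=f_k(x)$, with $f_k$ bounded, continuously differentiable and strictly increasing. Define
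\[
T_{k\ell}=\frac{cg_{k\ell}}{\sum_jg_{j\ell}s_j},\qquad D=\operatorname{diag}(s_1,\dots,s_m),\qquad
(\sC v)_x=\sum_\ell T_{k\ell}\int_{\BT_\ell}v\quad(x\in\BT_k).
\]
The columns of $DT$ sum to $c$. Hence $\int\sC v=c\int v$, and
\[
M:=(I-TD)^{-1}T=T\sum_{j\ge0}(DT)^j\ \ge0 .
\]
An equilibrium is an integrable function $v$ with $v=e+\sC v-\beta\ind_{\{v<v^*\}}$.

Let $Z$ be a measurable set of putative failures, with \emph{masses} $z_k=\lambda(Z\cap\BT_k)$. The putative values solve $v=e+\sC v-\beta\ind_Z$. Here $\sC v$ equals a constant $H_k$ on block $k$. With $E_k=\int_{\BT_k}e$, integration over the blocks turns the equation into $H=T(E+DH-\beta z)$, whose unique solution is
\begin{equation}\label{eq:H}
H(z)=M(E-\beta z).
\end{equation}

\heading{Extremal equilibria and cutoffs}
The \emph{gross value} of a firm, given $Z$, is its putative value before its own bankruptcy cost is deducted. In the continuum this is $e_x+H_k(z)$. In a finite network the gross values are $U(Z)=e+C(I-C)^{-1}(e-\beta\ind_Z)$. In both models they fall as $Z$ grows and rise with endowments. For a threshold $\theta$, the maps
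\[
\Psi(Z)=\{\text{firms with gross value}<\theta\},\qquad
\Phi_k(z)=\lambda\{x\in\BT_k: e_x+H_k(z)<\theta\}
\]
are therefore monotone. The map $\Phi$ acts on the box $0\le z\le s$ and records the masses of $\Psi(Z)$ in the continuum.

\begin{prop}\label{prop:extremal}
Consider a finite network, or the continuum with any integrable endowment, and take $\theta=v^*$. There is a pointwise maximal equilibrium. Its failure set $Z^*$ satisfies $\Psi(Z^*)=Z^*$, and
\[
\Psi(Z)\subseteq Z\quad\Longrightarrow\quad Z^*\subseteq\Psi(Z).
\]
In the continuum, its mass vector $z^*$ is the least fixed point of $\Phi$. The same statements hold for the minimal equilibrium, with $\theta=v^*+\beta$, reversed inclusions, and the greatest fixed point.
\end{prop}

We always use the threshold $\theta$ that belongs to the extremal equilibrium under discussion. As $f_k$ is increasing, the failures in block $k$ form an initial interval, which ends at the \emph{cutoff} $x_k^*=t_{k-1}+z_k^*$. If the cutoff is interior, continuity gives
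\begin{equation}\label{eq:margin}
f_k(x_k^*)+H_k(z^*)=\theta .
\end{equation}

Extend $\Phi$ to $\real^m$ by first clipping each $z_k$ to $[0,s_k]$. The \emph{spillover matrix} has entries
\[
B_{k\ell}=\frac{\partial\Phi_k}{\partial z_\ell}(z^*)\ge0,
\]
the derivative being taken from the right at the maximal equilibrium and from the left at the minimal one.\footnote{DVV word their definition in terms of values net of bankruptcy costs. The version with gross values is the one that their proof of Theorem~\ref{thm:spill} computes, and it makes that theorem hold at both extremal equilibria, as they assert.} The equilibrium is \emph{stable} if these derivatives exist and $B$ has spectral radius less than one. In that case $(I-B)^{-1}=\sum_{j\ge0}B^j\ge I$.

\heading{Sampled networks}
Form an SBM on the firms $i\in\{0,\frac1{n-1},\dots,1\}$, each keeping its block and endowment. Firm $0$ joins block $1$ with endowment $f_1(0+)$. The calculation leading to \eqref{eq:H} applies verbatim to the averaged network, with $\lambda$ replaced by the uniform distribution on these $n$ points. Let $Z$ be a fixed finite union of intervals, and let $e$ be Riemann integrable. The sampled versions of $D$, $T$, $E$ and $z$ then converge to their continuum values, so Theorem~\ref{thm:conc} gives
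\begin{equation}\label{eq:approx}
\max_k\ \max_{i\text{ in block }k}\ \bigl|U_i(Z)-e_i-H_k(z)\bigr|\to0\quad\text{almost surely}.
\end{equation}

At an extremal equilibrium of the sample, let $\overline i_k(n)$ be the largest failed firm in block $k$, or $t_{k-1}$ if there is none. Let $\underline i_k(n)$ be the smallest solvent firm in the block, or $t_k$ if there is none.

\begin{thrm}\label{thm:cutoffs}
Suppose the maximal (minimal) equilibrium of the continuum is stable. Then at the maximal (minimal) equilibria of the sampled networks, $\overline i_k(n)\to x_k^*$ and $\underline i_k(n)\to x_k^*$ almost surely for every $k$.
\end{thrm}

Cutoffs on the boundary of a block are allowed. For the maximal equilibrium, finitely many rounds of the default cascade show that the sample cannot have many fewer failures than the continuum. Stability shows that it cannot have many more.

\section{Cash Infusions}\label{sec:cash}
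An \emph{infusion} with budget $K>0$ is a function $\iota\ge0$ with $\int\iota=K$. Let $\widetilde v$ be the maximal equilibrium for the endowment $e+\iota$, and $\widetilde Z$ its failure set. Integrating the equilibrium equation gives $(1-c)\int\widetilde v=\int e+K-\beta\lambda(\widetilde Z)$. Maximizing total value thus amounts to minimizing $\lambda(\widetilde Z)$, and we call an infusion that does so \emph{optimal}.

\heading{Computing spillovers}
The spillover matrix can be read off from \eqref{eq:H}.

\begin{thrm}\label{thm:spill}
At an extremal equilibrium with interior cutoffs and $f_k'(x_k^*)>0$ for all $k$,
\[
B_{k\ell}=\bigl[(I-TD)^{-1}T\bigr]_{k\ell}\,\frac{\beta}{f_k'(x_k^*)}.
\]
\end{thrm}
\begin{proof}
By \eqref{eq:H} and \eqref{eq:margin}, $\Phi_k(z)=f_k^{-1}\bigl(f_k(x_k^*)+\beta[M(z-z^*)]_k\bigr)-t_{k-1}$ for $z$ near $z^*$. Differentiate.
\end{proof}

\heading{The bailout rule}
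DVV assume that the support of an optimal infusion is interior in each block. Two conditions are implicit in their statement. The support must be non-empty in each block, since their formula divides by its length. And the budget must not rescue everyone: with one block and $K$ large, every infusion rescues all firms and is optimal whatever its shape. We use their hypothesis only through the following consequence.

\begin{prop}\label{prop:interior}
Suppose an optimal infusion spends a positive amount in each block, vanishes near the left end of each block, and has $\lambda(\widetilde Z)>0$. Then it leaves a positive mass of failures in every block.
\end{prop}

Below, $x^*$, $z^*$ and $B$ refer to the maximal equilibrium before the infusion. The centrality $w_k\ge1$ of block $k$ is the sum of the $k$th column of $(I-B)^{-1}$.

\begin{thrm}\label{thm:bailout}
Let each $f_k$ be linear with slope $a_k>0$, and let the maximal equilibrium be stable with interior cutoffs. The equations
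\begin{equation}\label{eq:rule}
\frac{\beta/(a_ky_k)+1}{\beta/(a_\ell y_\ell)+1}=\frac{w_\ell}{w_k}\quad\text{for all }k,\ell,
\qquad\qquad \frac12\sum_ka_ky_k^2=K
\end{equation}
have a unique positive solution $\hat y$. Put $\hat q_k=a_k\hat y_k^2/2$ and $\hat\delta=(I-B)^{-1}B(\hat y+\hat q/\beta)$.

Suppose an optimal infusion leaves a positive mass of failures in every block. Then, up to a null set, it raises the endowments of the firms in each interval
\[
[\,x_k^*-\hat\delta_k-\hat y_k,\ x_k^*-\hat\delta_k\,]
\]
to $f_k(x_k^*-\hat\delta_k)$ and pays nothing to other firms. Conversely, if these intervals lie in their blocks, this infusion is optimal.
\end{thrm}

The converse is a small addition to DVV's theorem, and lets one verify optimality from the data. The proof rests on the observation that rescuing a mass $y_k$ of block $k$ directly costs at least $a_ky_k^2/2$. Everything else in the problem is linear.

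\heading{Back to random networks}
The rule carries over to the sample if every firm receives a small cushion.

\begin{prop}\label{prop:finite}
In the setting of Theorem~\ref{thm:bailout}, suppose the intervals lie in their blocks, and let $\iota$ be the infusion described there. Fix $\epsilon>0$ and pay $\iota(i)+\epsilon/2$ to each sampled firm $i$. Almost surely, for all large $n$, this costs at most $(K+\epsilon)n$, and every firm $i\ge x_k^*-\hat\delta_k-\hat y_k$ of each block $k$ is solvent at the maximal equilibrium.
\end{prop}

\section{Conclusion}
In an equity network, larger endowments can only raise firm values. This monotonicity does the work of spectral estimates in the concentration theorem, and extends it to expected in-degrees just above $\log n$. In the continuum it reduces extremal equilibria to a map in $m$ variables. With linear endowments, the interior bailout rule then follows from one quadratic identity.

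\appendix
\section{Omitted Proofs}

We quote two classical results.

\emph{Bernstein's inequality} \citep[Chapter~2]{BLM}. If $X$ is a sum of independent real random variables, each within $\tau$ of its mean, then for $\epsilon>0$,
\[
\mathbb P\bigl(|X-\mathbb EX|\ge\epsilon\bigr)\le2\exp\Bigl(-\frac{\epsilon^2}{2\operatorname{Var}X+2\tau\epsilon/3}\Bigr).
\]

\emph{The Knaster--Tarski theorem} \citep{Tarski}. A monotone self-map $F$ of a complete lattice has a least fixed point, which lies below every $z$ with $F(z)\le z$. It has a greatest fixed point, which lies above every $z$ with $F(z)\ge z$.

\begin{lemma}\label{lem:vector}
Assume \eqref{eq:degree}. If the vectors $u=u(n)$ are deterministic with uniformly bounded entries, then $\|(C-\oC)u\|_\infty\to0$ almost surely.
\end{lemma}
\begin{proof}
By linearity we may assume $0\le u\le\one$. Consider the $2n$ random variables
\[
X_j=\sum_i\frac{A_{ij}}{\od_j}=\frac{d_j}{\od_j},\qquad Y_i=\sum_j\frac{cA_{ij}u_j}{\od_j}.
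\]
Their means are $1$ and $(\oC u)_i$, both at most $1/\sigma$ by \eqref{eq:facts}. Each variable is a sum of independent terms in $[0,1/\ud]$, so its variance is at most $1/(\sigma\ud)$. For $0<\epsilon\le1$, Bernstein's inequality bounds the probability that any of them deviates from its mean by $\epsilon$ or more by $4n\exp(-\sigma\ud\epsilon^2/3)$. This is summable in $n$ by \eqref{eq:degree}. By the Borel--Cantelli lemma, almost surely
\[
\max_j|X_j-1|\to0\qquad\text{and}\qquad\max_i|Y_i-(\oC u)_i|\to0 .
\]
Dividing the $j$th term of $Y_i$ by $X_j$ produces $(Cu)_i$. For large $n$, therefore, $(Cu)_i$ lies between $Y_i/\max_jX_j$ and $Y_i/\min_jX_j$. Since $\oC u$ is bounded, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conc}]
Both $V$ and $\oV$ are linear in $b$, and $b=(b^++\one)-(b^-+\one)$. It thus suffices to treat deterministic, uniformly bounded $b\ge\one$.

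Summing the equations $\oV=b+\oC\,\oV$ gives $\sum_j\oV_j=\sum_jb_j/(1-c)$. By \eqref{eq:facts},
\[
0\le\oV_i\le b_i+\frac{c}{\sigma n}\sum_j\oV_j\le\Bigl(1+\frac{c}{\sigma(1-c)}\Bigr)\|b\|_\infty .
\]
So Lemma~\ref{lem:vector} applies to $\oV$, and $\epsilon_n:=\|(C-\oC)\oV\|_\infty\to0$ almost surely. Since $(I-C)\oV=b-(C-\oC)\oV$ and $b\ge\one$,
\[
(1-\epsilon_n)\,b\le(I-C)\oV\le(1+\epsilon_n)\,b .
\]
Multiplying by the non-negative matrix $(I-C)^{-1}$ gives $(1-\epsilon_n)V\le\oV\le(1+\epsilon_n)V$. Once $\epsilon_n<1$, this yields $\|V-\oV\|_\infty\le\frac{\epsilon_n}{1-\epsilon_n}\|\oV\|_\infty$, which tends to zero.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:extremal}]
Take $\theta=v^*$. We first find a fixed point $Z^*$ of $\Psi$ that satisfies the displayed implication. In a finite network, the Knaster--Tarski theorem gives a fixed point contained in every $Z$ with $\Psi(Z)\subseteq Z$, and then $Z^*=\Psi(Z^*)\subseteq\Psi(Z)$. In the continuum, let $z^*$ be the least fixed point of $\Phi$ and put $Z^*=\bigcup_k\{x\in\BT_k:e_x+H_k(z^*)<\theta\}$. This set has masses $z^*$, so $\Psi(Z^*)=Z^*$. If $\Psi(Z)\subseteq Z$, then $\Phi(z)\le z$. Hence $z^*\le z$, and so $Z^*\subseteq\Psi(Z)$.

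A set $Z$ is the failure set of an equilibrium exactly when gross values are at least $v^*$ off $Z$ and below $v^*+\beta$ on $Z$. Thus $Z^*$ is such a set. Any other satisfies $\Psi(Z)\subseteq Z$, so it contains $Z^*$ and yields weakly lower values.

For $\theta=v^*+\beta$, fixed points of $\Psi$ are again failure sets of equilibria, and every such failure set satisfies $Z\subseteq\Psi(Z)$. The same argument applies with the order reversed.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cutoffs}]
Here ``eventually'' means almost surely for all large $n$. Write $\Psi_n$ and $Z_n^*$ for the objects of Proposition~\ref{prop:extremal} in the sample. For $z\in\real^m$, let $L(z)$ consist of the sampled firms $i\le t_{k-1}+z_k$ of each block $k$. Since $f_k$ is strictly increasing, $\{x\in\BT_k:f_k(x)<u\}$ is an initial interval whose length is continuous in $u$. Hence \eqref{eq:approx} shows that, for each fixed $z$ and $\epsilon>0$, eventually
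\begin{equation}\label{eq:sandwich}
L(\Phi(z)-\epsilon\one)\subseteq\Psi_n(L(z))\subseteq L(\Phi(z)+\epsilon\one).
\end{equation}
For the same reason, $\Phi$ is continuous. Consider first the maximal equilibrium.

\textbf{Step 1}: \emph{a lower bound on failures.} Call $z$ \emph{reached} if, for every $\epsilon>0$, eventually $L(z-\epsilon\one)\subseteq Z_n^*$. The vector $0$ is reached, and so is any limit of reached vectors. If $z$ is reached, then eventually
\[
Z_n^*=\Psi_n(Z_n^*)\supseteq\Psi_n(L(z-\epsilon\one))\supseteq L\bigl(\Phi(z-\epsilon\one)-\epsilon\one\bigr),
\]
so $\Phi(z)$ is reached, by continuity. The iterates $\Phi^j(0)$ increase and stay below $z^*$. Their limit is a fixed point, so it equals $z^*$. Thus $z^*$ is reached.

\textbf{Step 2}: \emph{an upper bound on failures.} Let $h=(I-B)^{-1}\one\ge\one$, so that $Bh=h-\one$. For small $\eta\ge0$, \eqref{eq:H} shows that $\Phi_k(z^*+\eta)$ depends on $\eta$ only through $\sum_{\ell:\,z_\ell^*<s_\ell}M_{k\ell}\eta_\ell$, a linear form with non-negative coefficients. Its right derivative in the direction $h$ is therefore $(Bh)_k$. As $t\downarrow0$,
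\[
\Phi(z^*+th)=z^*+th-t\one+o(t).
\]
Fix a small $t>0$ and apply \eqref{eq:sandwich} with $\epsilon=t/2$. Eventually $\Psi_n(L(z^*+th))\subseteq L(z^*+th)$, and Proposition~\ref{prop:extremal} gives $Z_n^*\subseteq L(z^*+th)$.

The two steps show that $L(z^*-\epsilon\one)\subseteq Z_n^*\subseteq L(z^*+\epsilon\one)$ eventually, for every rational $\epsilon>0$. This gives both limits. For the minimal equilibrium reverse the order throughout: iterate $\Phi$ downward from $s$ in Step~1, and use $z^*-th$ and left derivatives in Step~2.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:interior}]
Suppose the failures in block $k$ have mass zero, and let $\iota_k=\iota\ind_{\BT_k}$. The poorest firms of the block survive without cash, so $e+\sC\widetilde v\ge v^*$ throughout $\BT_k$. Pay the block's shareholders instead: replace $\iota$ by $\iota-\iota_k+\sC\iota_k\ge0$. Substitution shows that the putative values for $\widetilde Z$ become $\widetilde v-\iota_k$, and these are still at least $v^*$ off $\widetilde Z$.

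The change saves $(1-c)\int\iota_k>0$. Spread the saving evenly over a subset of $\widetilde Z$ of positive measure, small enough that its gross values rise above $v^*$. For the resulting infusion, $\Psi(\widetilde Z)$ is a subset of $\widetilde Z$ of strictly smaller measure. By Proposition~\ref{prop:extremal}, this contradicts optimality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bailout}]
The ratios in \eqref{eq:rule} say that $w_k\bigl(\beta/(a_ky_k)+1\bigr)$ has a common value $\mu$. For positive $y$ this means
\begin{equation}\label{eq:mu}
y_k=\frac{\beta w_k}{a_k(\mu-w_k)},\qquad \mu>\max_kw_k .
\end{equation}
Over this range of $\mu$, the sum $\frac12\sum_ka_ky_k^2$ decreases continuously and strictly from $\infty$ to $0$. The budget therefore determines $\mu$ and $\hat y$ uniquely.

Take an infusion $\iota$ with block totals $q_k=\int_{\BT_k}\iota$, and a putative failure set with masses $z^*-r$. By \eqref{eq:H} and Theorem~\ref{thm:spill}, $H_k$ exceeds its original value by $[M(q+\beta r)]_k=a_k\delta_k$, where $\delta=B(r+q/\beta)$. By \eqref{eq:margin}, firm $x\in\BT_k$ has gross value
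\begin{equation}\label{eq:gross}
v^*+\iota(x)-a_k(x_k^*-\delta_k-x).
\end{equation}
Change variables from $r$ to $y=r-\delta=(I-B)(r+q/\beta)-q/\beta$. Then
\begin{equation}\label{eq:R}
r=R(y,q):=(I-B)^{-1}(y+q/\beta)-q/\beta,\qquad \delta=(I-B)^{-1}B(y+q/\beta).
\end{equation}
We compare infusions with the points of the convex set
\[
\sP=\Bigl\{(y,q):\ y_k\ge0\text{ and }q_k\ge\tfrac12a_ky_k^2\text{ for all }k,\ \ \sum\nolimits_kq_k=K\Bigr\}.
\]

\textbf{Step 1}: \emph{an infusion that leaves failures in every block gives a point of $\sP$.} Let $z^*-r$ be the masses of $\widetilde Z$. Cash raises gross values, so $r\ge0$ by Proposition~\ref{prop:extremal}, and hence $\delta\ge0$. By \eqref{eq:gross}, every firm of block $k$ at or above $\xi_k:=x_k^*-\delta_k$ survives. Some firms fail, so $\xi_k>t_{k-1}$. The survivors below $\xi_k$ form a set $J_k$ of measure $(\xi_k-t_{k-1})-(z_k^*-r_k)=y_k$. By \eqref{eq:gross} again,
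\begin{equation}\label{eq:cost}
q_k\ \ge\ \int_{J_k}a_k(\xi_k-x)\,dx\ \ge\ \tfrac12a_ky_k^2 .
\end{equation}
The second inequality holds because the integrand is strictly decreasing in $x$. Equality throughout forces, up to null sets, $J_k=[\xi_k-y_k,\xi_k]$ and $\iota(x)=a_k(\xi_k-x)\ind_{J_k}(x)$ on $\BT_k$.

\textbf{Step 2}: \emph{if $(y,q)\in\sP$ and $r=R(y,q)\le z^*$, some infusion rescues masses at least $r$.} Here $\delta\ge0$ by \eqref{eq:R}. Pay $a_k(x_k^*-\delta_k-x)$ to the firms of block $k$ in $[x_k^*-r_k,\,x_k^*-\delta_k]$. This costs $a_ky_k^2/2$; spread the rest of $q_k$ evenly over the block. For $Z=\bigcup_k(t_{k-1},x_k^*-r_k)$, formula \eqref{eq:gross} gives $\Psi(Z)\subseteq Z$. So $\widetilde Z\subseteq Z$ by Proposition~\ref{prop:extremal}.

\textbf{Step 3}: \emph{$(\hat y,\hat q)$ is the unique maximizer of $\one^\top R$ on $\sP$.} By \eqref{eq:mu}, $\beta w_k=(\mu-w_k)a_k\hat y_k$. On $\sP$ we therefore have
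\begin{align*}
\beta\,\one^\top R(y,q)+K&=\sum_kw_k(\beta y_k+q_k)
=\mu K+\sum_k(\mu-w_k)\bigl(a_k\hat y_ky_k-q_k\bigr)\\
&=\mu K+\sum_k(\mu-w_k)\Bigl[\hat q_k-\tfrac12a_k(y_k-\hat y_k)^2-\bigl(q_k-\tfrac12a_ky_k^2\bigr)\Bigr].
\end{align*}
The weights $\mu-w_k$ are positive. The subtracted terms are non-negative, and all of them vanish only at $(\hat y,\hat q)$.

Now let $\iota$ be optimal and leave a positive mass of failures in every block. Its point $(y,q)\in\sP$ from Step~1 has $R(y,q)<z^*$ in every coordinate. If $(y,q)\ne(\hat y,\hat q)$, a short move toward $(\hat y,\hat q)$ stays in $\sP$, keeps $R<z^*$, and strictly increases the linear function $\one^\top R$. By Step~2 this contradicts optimality. So $(y,q)=(\hat y,\hat q)$. Then $\delta=\hat\delta$ by \eqref{eq:R}, and equality holds in \eqref{eq:cost}, which gives the stated form of $\iota$.

For the converse, take any infusion and define $r$, $\delta$, $\xi$ and $y$ as in Step~1. If $\xi_k>t_{k-1}$, then $y_k\ge0$ and \eqref{eq:cost} holds as before. Otherwise $\delta_k\ge z_k^*\ge r_k$, so $y_k\le0$. Hence $(y^+,q)\in\sP$, and
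\[
\one^\top r=\one^\top R(y,q)\le\one^\top R(y^+,q)\le\one^\top R(\hat y,\hat q).
\]
If the stated intervals lie in their blocks, Step~2 shows that the stated infusion attains this bound.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:finite}]
The cost per firm is a Riemann sum converging to $K+\epsilon/2$. Let $Z$ consist of the firms below $x_k^*-\hat\delta_k-\hat y_k$ in each block $k$. By \eqref{eq:gross}, with endowment $e+\iota+\epsilon/2$, continuum gross values off $Z$ are at least $v^*+\epsilon/2$. By \eqref{eq:approx}, almost surely for all large $n$, every sampled firm off $Z$ has gross value at least $v^*$. Proposition~\ref{prop:extremal} shows that all these firms are solvent at the maximal equilibrium.
\end{proof}

\end{document}
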